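# Transient Safety of Lossy Droop-Controlled Inverter Networks with Subcritical Angle Limits Is Decidable to Any Precision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov certificates for the transient stability of inverter networks are conservative, and simulation covers only a finite horizon. We show that both drawbacks can be avoided for first-order droop-controlled networks with fixed voltage magnitudes. We allow any connected topology, heterogeneous lossy lines, and loop flows, and we assume that each line's angle limit is at least $\kappa$ below its critical arc length. Given an initial state, our algorithm accepts only if the trajectory synchronizes and respects limits on frequency, angle, power, ramping, and transient energy. It accepts whenever this happens with slack $\varepsilon$. Its running time is polynomial in the input length, $1/\kappa$, and $\log(1/\varepsilon)$, although the first violation can occur exponentially late. The key is a decay law. While a trajectory on an $n$-bus graph $G$ keeps the angle margin $\kappa$, its nodal frequencies differ by at most $350\,n\operatorname{diam}(G)^3/(\kappa^2t)$, whatever the admittances, droop gains, and injections. In contrast, once lightly damped generators are allowed, approximating an inverter's peak power deviation is NP-hard.

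## I. Introduction

After a fault, an operator needs to know whether the grid will resynchronize and whether any equipment limit will be exceeded along the way. For droop-controlled inverters, this is a question about a heterogeneous Kuramoto–Sakaguchi model [1], [2]. Smith, Jafarpour, and Bullo [3] formalized it as six properties of the post-fault trajectory. They showed that the largest frequency deviation cannot increase while all line angles stay below certain critical arc lengths, and they derived tractable sufficient conditions from this fact.

A sufficient condition gives no information when it fails. The same limitation applies to the quadratic Lyapunov certificates of Vu and Turitsyn [4] and to Chertkov's recent energy certificate [5], both for lossless swing equations. For lossy first-order networks, Delabays and Bullo [6] proved semicontraction under an angle bound that shrinks with the algebraic connectivity. These results leave open whether conservatism is the price of tractability.

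General methods for differential equations do not settle this question. Solving Lipschitz initial value problems is PSPACE-hard [7], and even for linear systems, infinite-horizon threshold questions are NP-hard [8]. Rigorous solvers for polynomial equations have running time bounds that grow polynomially with the horizon and the magnitude of the coefficients [9]. That is too slow here: on a path of identical lossy lines, the first violation can take a time exponential in the number of buses (Example 9).

*Contributions.* Our first contribution is a decay law for the spread of nodal frequencies. As long as the line angles stay a distance $\kappa$ below their critical values, the spread at time $t$ is at most $\operatorname{poly}(n,1/\kappa)/t$. No admittance, droop gain, injection, or spectral gap enters the bound. Decay like $1/t$ is classical for convex gradient flows in a Hilbert norm [10], but lossy networks are in general not gradient systems. Our proof uses the temporal Fisher information of a Markov chain run backward along the trajectory. The evolution identity for this quantity is due to Ito and Dechant [11]. We add a lower bound on its dissipation that depends only on the number of buses, and we control the nonlinear term by the variance of the frequencies.

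Our second and main contribution is a certificate that is exact up to a tolerance $\varepsilon$. For a given initial state, and angle limits with margin $\kappa$, it checks all six properties over the infinite horizon in time polynomial in the input length, $1/\kappa$, and $\log(1/\varepsilon)$. We measure the energy constraint from the post-fault steady state, so that it is well posed. To our knowledge, no earlier certificate for this model is both complete in this sense and polynomial-time. This is a complexity result, and we have not optimized its large exponents.

Our third contribution marks the limits of these results. The decay law has the optimal dependence on $n$ for small excursions. Moreover, allowing lightly damped generators makes it NP-hard to approximate an inverter's peak power deviation, even on a lossless star with small angles.

*Organization.* Section II states the model and the problem. Section III proves the decay law (Theorem 3) and the polynomial-time certificate (Theorem 7). Section IV contains the examples and the hardness result. Two technical lemmas are proved in the Appendix.

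## II. Preliminaries and Problem Statement

### A. Notation

For $x\in\mathbb R^n$, let $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The all-ones vector is $\mathbf 1$. A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums, that is, a negated Laplacian. Probability vectors are rows. If the entries of a row $\nu$ sum to zero, then $|\nu x|\le\frac12\|\nu\|_1\operatorname{osc}x$. Logarithms are natural, and running times count bit operations.

### B. Model

*Dynamics.* Let $G$ be a connected undirected graph on $n\ge2$ buses, with neighborhoods $\mathcal N(i)$. In the frame rotating at the nominal frequency, the model of [3] is

$$d_i\dot\theta_i=p_i-\sum_{j\in\mathcal N(i)}a_{ij}\sin(\theta_i-\theta_j-\phi_{ij}).\tag{1}$$

We assume $d_i>0$, $a_{ij}>0$, and $|\phi_{ij}|<\pi/2$. No symmetry is required, and the shifts $\phi_{ij}$ describe losses. We write (1) as $\dot\theta=v(\theta)$, so $v$ is the vector of frequency deviations. The power injected at bus $i$ differs from its nominal value by $p_{e,i}-p_i^*=-d_iv_i$. Set

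$$b_{ij}=a_{ij}/d_i,\qquad \lambda=\min_{i,\,j\in\mathcal N(i)}b_{ij},\qquad \Lambda=\max_i\sum_{j\in\mathcal N(i)}b_{ij}.$$

The map $v$ is $2\Lambda$-Lipschitz in the $\infty$-norm.

*Cohesive sets.* We lift $\theta$ to $\mathbb R^n$ and define the line angles $y_{ij}(\theta)=\theta_i-\theta_j-2\pi k_{ij}$. The integers $k_{ij}=-k_{ji}$ are fixed so that $|y_{ij}(\theta(0))|\le\pi$. They encode the initial winding vector, which is arbitrary. The critical arc length of a line is $\gamma^*_{ij}=\pi/2-\max\{|\phi_{ij}|,|\phi_{ji}|\}$. For $0<\kappa\le1$, define the convex set

$$C_\kappa=\{\theta\in\mathbb R^n:\ |y_{ij}(\theta)|\le\gamma^*_{ij}-\kappa\text{ on every line}\}.$$

The Jacobian $Q(\theta)$ of $v$ has zero row sums, and $Q_{ij}=b_{ij}\cos(y_{ij}-\phi_{ij})$ for $j\in\mathcal N(i)$. On $C_\kappa$ it is an irreducible generator, and on every line

$$\kappa b_{ij}/2\le Q_{ij}\le b_{ij},\qquad|\tan(y_{ij}-\phi_{ij})|\le1/\kappa.\tag{2}$$

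### C. Problem Statement

**Definition 1 (Safe Trajectories).** Given limits $\bar\delta,\bar\gamma,\bar p,\bar r,\bar s$, a trajectory of (1) is *safe* if the following hold on all buses and lines.

- (P1) $v(\theta(t))\to\omega_\infty\mathbf 1$ for some $\omega_\infty\in\mathbb R$.
- (P2) $|v_i|\le\bar\delta_i$ for all $t\ge0$.
- (P3) $|y_{ij}|\le\bar\gamma_{ij}$ for all $t\ge0$.
- (P4) $|p_{e,i}-p_i^*|\le\bar p_i$ for all $t\ge0$.
- (P5) $|\dot p_{e,i}|\le\bar r_i$ for all $t\ge0$.
- (P6) $\left|\int_0^\infty(p_{e,i}(t)-p_{e,i}(\infty))\,dt\right|\le\bar s_i$.

It is *$\varepsilon$-safe* if it remains safe when every limit is reduced by $\varepsilon$.

These are the properties of [3], except that (P6) is written there with $p_i^*$ in place of $p_{e,i}(\infty)$. Under (P1), that integral diverges unless $\omega_\infty=0$, in which case the two versions agree.

We seek a test that accepts every $\varepsilon$-safe trajectory and no unsafe one. Like the certificates of [3], it will require subcritical angle limits. Unlike them, it will use the full initial state.

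## III. Main Theoretical Results

### A. Decay of the Frequency Spread

Along a trajectory, write $v(t)=v(\theta(t))$ and define the *frequency spread* $W(t)=\operatorname{osc}v(t)$. We begin with a standard consensus estimate.

**Lemma 2 (Averaging).** Let $\theta$ and $\tilde\theta$ be trajectories in $C_\kappa$ on $[0,T]$, and let $u=v(\theta)$ or $u=\theta-\tilde\theta$. Then $\max_iu_i$ is nonincreasing, $\min_iu_i$ is nondecreasing, and

$$\operatorname{osc}u(t)\le2e^{-\eta\Lambda t}\operatorname{osc}u(0),\qquad\eta=\frac13\Big(\frac{\kappa\lambda}{2n\Lambda}\Big)^n.$$

*Proof.* We have $\dot u=\bar Q(t)u$, where $\bar Q$ is either $Q(\theta)$ or the average of $Q$ over the segment from $\tilde\theta$ to $\theta$. Hence the transition matrices are stochastic. Expand them in the Peano–Baker series of the nonnegative matrix $\bar Q+\Lambda I$. Over a time $1/\Lambda$, the entry for two buses at graph distance $r<n$ is at least $e^{-1}(\kappa\lambda/2\Lambda)^r/r!\ge\eta$. So each such interval multiplies $\operatorname{osc}u$ by at most $1-\eta$. ∎

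This rate depends on the parameters and is exponentially small in $n$. The next bound has neither defect.

**Theorem 3 (Parameter-Free Decay).** Let $\theta(t)\in C_\kappa$ be a trajectory on $[0,T]$, and let $R=\max_{s,t\in[0,T]}\operatorname{osc}(\theta(t)-\theta(s))$. For $0<t\le T$,

$$W(t)\le\frac{nR}{t}\Big(30+\frac{8R^2}{\kappa^2}\Big)\le\frac{350\,n\operatorname{diam}(G)^3}{\kappa^2\,t}.\tag{3}$$

If one bus stayed faster than another by a fixed amount, their angles would soon separate by more than $R$. The difficulty is that the fastest bus can change, for example when a wave circulates around a lossy loop. The following lemma forces such waves to spread out. It is related in spirit to the theorem of Aldous and Shepp [12] that a Markov chain with few states cannot be a precise clock.

**Lemma 4 (Dissipation of Fisher Information).** Let $Q(s)$ be a $C^1$ family of irreducible generators on $N\ge2$ states with a fixed zero pattern. Let $\mu(s)$ be positive probability vectors with $\mu'=\mu Q$. For $j\ne k$ with $Q_{jk}>0$, put $J_{jk}=\mu_jQ_{jk}$ and $r_{jk}=Q'_{jk}/Q_{jk}$. Double sums run over these pairs. Define

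$$\xi_j=\frac{\mu_j'}{\mu_j},\qquad \mathcal I=\sum_j\mu_j\xi_j^2,\qquad E=\sum_{j,k}J_{jk}(\xi_k-\xi_j)^2.$$

Then $\|\mu'\|_1\le\sqrt{\mathcal I}$, and

$$\mathcal I'=-E+2\sum_{j,k}J_{jk}r_{jk}(\xi_k-\xi_j),\qquad E\ge\frac{2\,\mathcal I^{3/2}}{N-1}.\tag{4}$$

Consequently, every constant generator on $N$ states, irreducible or not, satisfies

$$\|Qe^{sQ}\|_\infty\le(N-1)/s\qquad(s>0).\tag{5}$$

*Proof of Lemma 4.* The bound on $\|\mu'\|_1$ is Cauchy–Schwarz. The identity in (4) is from [11], and we include its short derivation. With $\xi^2$ taken entrywise, $\mathcal I'=2\mu''\xi-\mu'\xi^2$ and $\mu''=\mu'Q+\mu Q'$. Therefore

$$\mathcal I'=\sum_{j,k}J_{jk}\big[2(\xi_j+r_{jk})(\xi_k-\xi_j)-(\xi_k^2-\xi_j^2)\big],$$

which is the identity.

For the inequality, fix $s$ and order the states so that $\xi_1\le\dots\le\xi_N$. For $1\le l<N$, let $g_l=\xi_{l+1}-\xi_l$ and $S_l=\sum_{j>l}\mu_j'$. The numbers $\mu_j'$ sum to zero and have the signs of the $\xi_j$, so

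$$0\le S_l\le\tfrac12\|\mu'\|_1\le\tfrac12\sqrt{\mathcal I}.$$

Also, $S_l$ is the net flow into $\{l+1,\dots,N\}$, so $S_l\le\sum_{j\le l<k}J_{jk}$. Since $(\xi_k-\xi_j)^2\ge\sum_{j\le l<k}g_l^2$ for $j<k$, we get $E\ge\sum_lg_l^2S_l$. Summation by parts gives $\mathcal I=\sum_lg_lS_l$. Thus

$$\mathcal I^2\le\Big(\sum_lg_l^2S_l\Big)\Big(\sum_lS_l\Big)\le E\cdot\frac{N-1}{2}\sqrt{\mathcal I},$$

which proves (4).

We will use the following comparison twice. If $H$ is nonincreasing on $(0,s]$ and $H'\le-cH^{3/2}$ wherever $H>0$, then

$$H(s)\le4/(cs)^2.\tag{6}$$

Indeed, if $H(s)>0$, then $(H^{-1/2})'\ge c/2$ throughout $(0,s]$.

For a constant irreducible $Q$, let $\mu(s)$ be a row of $e^{sQ}$. Then (4) and (6) give $\sqrt{\mathcal I(s)}\le(N-1)/s$, which implies (5). The reducible case follows by continuity. ∎

*Proof of Theorem 3.* Let $Y=\max_{t\in[0,T]}tW(t)$. Fix $t\in(0,T]$ and put $\ell=t/2$. For $s\in[0,\ell]$, define $Q(s)=Q(\theta(t-s))$ and $u(s)=v(t-s)$, so that $u'=-Qu$.

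Let $\mu'=\mu Q$, with $\mu(0)$ the unit mass at a bus $i$. Then $\mu(s)$ is positive for $s>0$, and $\mu(s)u(s)=v_i(t)$ is constant. The variance $Z=\mu u^2-(\mu u)^2$ satisfies

$$Z'=\sum_{j,k}J_{jk}\big[u_k^2-u_j^2-2u_j(u_k-u_j)\big]=\sum_{j,k}J_{jk}(u_k-u_j)^2.$$

By (2), $|r_{jk}|\le|u_k-u_j|/\kappa$. Applying $2xy\le x^2/2+2y^2$ in (4) gives

$$\mathcal I'\le-\frac E2+\frac{2Z'}{\kappa^2}\le-\frac{\mathcal I^{3/2}}n+\frac{2Z'}{\kappa^2}.$$

So $H=\mathcal I-2Z/\kappa^2$ satisfies $H\le\mathcal I$ and $H'\le-\mathcal I^{3/2}/n$. By (6), $H(\ell/2)\le16n^2/\ell^2$. A variance is at most a quarter of the squared range, and $u(\ell)=v(\ell)$, so $Z(\ell)\le Y^2/(4\ell^2)$. Hence

$$\int_{\ell/2}^{\ell}\mathcal I^{3/2}ds\le n\big(H(\ell/2)-H(\ell)\big)\le\frac n{\ell^2}\Big(16n^2+\frac{Y^2}{2\kappa^2}\Big).$$

Hölder's inequality now bounds the total movement of $\mu$:

$$\int_{\ell/2}^{\ell}\|\mu'\|_1ds\le\Big(4n^3+\frac{nY^2}{8\kappa^2}\Big)^{1/3}\le2n+\frac12\Big(\frac{nY^2}{\kappa^2}\Big)^{1/3}.\tag{7}$$

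Carry out this construction for a fastest and a slowest bus at time $t$, and let $\sigma(s)$ be the difference of the two probability vectors. Then $\sigma(s)u(s)=W(t)$. The vector $z(s)=\theta(t-s)-\theta(\ell)$ satisfies $z'=-u$, $z(\ell)=0$, and $\operatorname{osc}z\le R$. Integrating by parts and using (7) for both buses,

$$\frac{tW(t)}4=\int_{\ell/2}^{\ell}\sigma u\,ds=(\sigma z)(\ell/2)+\int_{\ell/2}^{\ell}\sigma'z\,ds\le R+R\Big[2n+\frac12\Big(\frac{nY^2}{\kappa^2}\Big)^{1/3}\Big].$$

Take the supremum over $t$. Using $n\ge2$ and the arithmetic–geometric mean inequality,

$$Y\le10nR+\Big(\frac{8nR^3}{\kappa^2}\Big)^{1/3}Y^{2/3}\le10nR+\frac{8nR^3}{3\kappa^2}+\frac{2Y}3.$$

This is the first inequality in (3). Each line angle varies by less than $\pi$ in $C_\kappa$, so $R\le\pi\operatorname{diam}(G)$. The second inequality follows because $30\pi+8\pi^3<350$. ∎

### B. Groundwork for the Certificate

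By Theorem 3, the line angles barely move between the times $t$ and $t+t/\operatorname{poly}(n,1/\kappa)$. This suggests time steps that grow geometrically. Such steps can be exponentially longer than the fastest time constant $1/\Lambda$, so we must show that they can still be computed accurately.

Fix a state $\theta^0$ and a step length $\tau>0$. Put $Q=Q(\theta^0)$, $\omega_0=v_1(\theta^0)$, and

$$w=\tau\big(v(\theta^0)-\omega_0\mathbf 1\big),\qquad\Psi(z)=\tau\big(v(\theta^0+z)-v(\theta^0)-Qz\big).$$

The trajectory from $\theta^0$ is $\theta(\tau s)=\theta^0+\omega_0\tau s\mathbf 1+z(s)$, where $z$ is the fixed point of

$$(\Phi z)(s)=\int_0^se^{(s-s')\tau Q}\big(w+\Psi(z(s'))\big)\,ds'.\tag{8}$$

The iterates $z^0=0$, $z^{k+1}=\Phi z^k$ are entire functions of $s$. We bound them on the triangle

$$S=\{s\in\mathbb C:\ 0\le\operatorname{Re}s\le1,\ |\operatorname{Im}s|\le\operatorname{Re}s/(11n)\}.$$

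**Lemma 5 (Long Steps Are Analytic).** Suppose that

$$\theta^0\in C_\kappa,\qquad M\ge16n\log(2+2\tau\Lambda),\qquad\tau\operatorname{osc}v(\theta^0)\le\frac{\kappa}{16nM^2}.\tag{9}$$

Then the iterates converge on $S$ to an extension of $z$. Moreover, $\|z^k(s)\|_1\le\kappa/100$ and $\|z^k(s)-z(s)\|_1\le2^{-k}$ on $S$. In particular, no line angle moves by more than $\kappa/100$ during $[0,\tau]$.

**Lemma 6 (Long Steps Are Computable).** Suppose that (9) holds and that the model data, $\theta^0$, and $\tau$ are rational. For any integer $\beta\ge1$, one can compute a rational piecewise polynomial within $2^{-\beta}$ of $\theta(t)$ on $[0,\tau/2]$, in the $\infty$-norm. The running time is polynomial in $\beta$ and the bit length of these data.

Both lemmas are proved in the Appendix. Their essential feature is that the stiffness $\tau\Lambda$ enters only through its logarithm.

### C. Polynomial-Time Certificate

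**Theorem 7 (Complete Certificate).** Let the parameters of (1), the state $\theta(0)$, and the limits be rational, with total bit length $L$. Let $\kappa,\varepsilon\in(0,1]$ be powers of two, and assume that $\bar\gamma_{ij}\le\gamma^*_{ij}-\kappa$ on every line. There is a deterministic algorithm, running in time polynomial in $L$, $1/\kappa$, and $\log(1/\varepsilon)$, with the following properties.

1. If it accepts, the trajectory is safe.
2. If the trajectory is $\varepsilon$-safe, it accepts.
3. When it accepts, it returns the suprema over $t\ge0$ of the quantities in (P2)–(P5), and the integrals in (P6), to within $\varepsilon$.

*Proof.* Throughout, "polynomial" refers to $L$, $1/\kappa$, and $\log(1/\varepsilon)$.

*Step 1: the horizon.* Let $W_0=1+2\max_i|p_i/d_i|+2\Lambda$, which bounds $\operatorname{osc}v$ everywhere, and let $\bar W(t)=2W_0e^{-\eta\Lambda t}$. By Lemma 2, $W\le\bar W$ as long as the trajectory has stayed in $C_\kappa$. Choose a power of two $T\ge1$ such that

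$$\big(1+\max_id_i\big)\Big[(1+2\Lambda+T)\bar W(T)+\int_T^\infty\bar W\,dt\Big]\le\frac\varepsilon8.\tag{10}$$

Since $\log(1/\eta)$ is polynomial, repeated doubling with the bound $e^{-x}\le2/x^2$ finds such a $T$ with $\log T$ polynomial.

*Step 2: the time grid.* Put

$$K=\frac{350n^4}{\kappa^2},\qquad M=16n\lceil\log_2(2+2T\Lambda)\rceil,\qquad h=\frac{\kappa}{64nM^2},$$

$$t_0=0,\qquad\tau_k=h\max\{1/W_0,\ t_k/K\},\qquad t_{k+1}=\min\{T,\ t_k+\tau_k/2\}.$$

All $\tau_k$ are at most $T$. The grid reaches $\min\{T,K/W_0\}$ within $\lceil2K/h\rceil$ steps and then grows by the factor $1+h/(2K)$ per step. So it reaches $T$ after

$$k_*=O\big((K/h)\log(2TW_0)\big)$$

steps. This number is polynomial, as are the bit lengths of the $t_k$ and $\tau_k$.

*Step 3: integration.* First evaluate the initial geodesic angle differences to within $\varepsilon/4$, and reject if a computed value exceeds $\bar\gamma_{ij}-\varepsilon/2$. Otherwise $\theta(0)\in C_\kappa$, and the integers $k_{ij}$ are found by rounding.

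Fix an accuracy $\delta\le\min\{\kappa/8,\ h/(4\Lambda T)\}$. Steps 4 and 5 will reduce it further, keeping $\log(1/\delta)$ polynomial. Starting with $\tilde\theta_0=\theta(0)$, we maintain the invariant

$$\theta([0,t_k])\subseteq C_\kappa,\qquad\|\tilde\theta_k-\theta(t_k)\|_\infty\le k\delta/k_*.\tag{11}$$

Assume (11). By Theorem 3, $W(t_k)\le\min\{W_0,K/t_k\}$, so $\tau_kW(t_k)\le h$. It follows that

$$\tau_k\operatorname{osc}v(\tilde\theta_k)\le h+4\Lambda\delta T\le2h.$$

Also $\tilde\theta_k\in C_{3\kappa/4}$. Thus both $\theta(t_k)$ and $\tilde\theta_k$ satisfy (9) with $\kappa/2$ in place of $\kappa$. By Lemma 5, the trajectories from both points stay in $C_{\kappa/2}$ until time $t_{k+1}$. By Lemma 2, their distance in the $\infty$-norm does not grow.

Use Lemma 6 to approximate the trajectory from $\tilde\theta_k$ to within $\delta/(2k_*)$. The result is within $\delta$ of $\theta(t)$ on $[t_k,t_{k+1}]$. Round its final value to a dyadic vector $\tilde\theta_{k+1}$, with error at most $\delta/(2k_*)$. This preserves the second part of (11). The rounded vectors have polynomial bit length, since $\|\theta(t)\|_\infty\le\|\theta(0)\|_\infty+TW_0$ on $[0,T]$.

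*Step 4: monitoring.* Properties (P2)–(P5) bound the absolute values of

$$v_i(\theta),\qquad y_{ij}(\theta),\qquad d_iv_i(\theta),\qquad d_i\big(Q(\theta)v(\theta)\big)_i.\tag{12}$$

Each is either a line angle or a trigonometric polynomial of degree at most two in the line angles. Their coefficients and Lipschitz constants are at most $2^{\operatorname{poly}(L)}$.

Substitute the approximate trajectory into (12). The line angles are bounded, so sine and cosine can be replaced by Taylor polynomials of polynomial degree. For small enough $\delta$, this gives rational piecewise polynomials within $\varepsilon/8$ of (12) on $[t_k,t_{k+1}]$. The extrema of a rational univariate polynomial on an interval can be approximated in polynomial time by Sturm sequences and bisection [13]. We thereby obtain each maximum absolute value on the step to within $\varepsilon/4$.

Reject if a computed maximum exceeds its limit minus $\varepsilon/2$. In that case the trajectory is not $\varepsilon$-safe. Otherwise, (P2)–(P5) hold on this step with slack $\varepsilon/4$. Since $\bar\gamma_{ij}\le\gamma_{ij}^*-\kappa$, the first part of (11) is preserved.

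*Step 5: the infinite tail.* Suppose time $T$ is reached without rejection. For $t\ge T$, and as long as the trajectory stays in $C_\kappa$, Lemma 2 gives

$$|y_{ij}(t)-y_{ij}(T)|\le\int_T^\infty\bar W,\qquad|v_i(t)-v_i(T)|\le\bar W(T),\qquad|(Qv)_i(t)|\le\Lambda\bar W(T).$$

By (10), each quantity in (12) stays within $\varepsilon/8$ of its value at $T$. In particular, the trajectory cannot reach the boundary of $C_\kappa$. Hence (P2)–(P5) hold forever, and Lemma 2 gives (P1).

The integral in (P6) equals $-d_i\int_0^\infty(v_i-\omega_\infty)\,dt$. Since $|v_i(t)-\omega_\infty|\le\bar W(t)$, it differs from

$$-d_i\big(\theta_i(T)-\theta_i(0)-Tv_i(T)\big)$$

by at most $d_i\big(T\bar W(T)+\int_T^\infty\bar W\big)\le\varepsilon/8$. For small enough $\delta$, we can evaluate the displayed expression from $\tilde\theta_{k_*}$ to within $\varepsilon/8$. Accept if all the computed absolute values are at most $\bar s_i-\varepsilon/2$, and reject otherwise.

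Acceptance now implies (P1)–(P6), and every rejection excludes $\varepsilon$-safety. The computed values have the accuracy claimed in statement 3. There are polynomially many steps, each of polynomial cost. ∎

For a fixed margin, such as $30^\circ$ angle limits on lines with $|\phi_{ij}|\le45^\circ$, the cost is polynomial in the input length and the number of digits of precision. The margin can also be dropped, at the price of a weaker dependence on $\varepsilon$.

**Corollary 8 (Limits up to the Critical Arc Length).** If only $\bar\gamma_{ij}\le\gamma^*_{ij}$ is assumed, the conclusions of Theorem 7 hold with running time polynomial in $L$ and $1/\varepsilon$.

*Proof.* Apply Theorem 7 with angle limits $\bar\gamma_{ij}-\varepsilon/2$, margin $\varepsilon/2$, and tolerance $\varepsilon/2$. ∎

## IV. Limits of the Guarantees

### A. Exponentially Late Violations

The exponential horizon in Theorem 7 is needed, even when all lines and droop gains are identical. The following example is a discrete analogue of slow shock motion in the viscous Burgers equation [14].

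**Example 9 (A Slow Overload).** Take a path with buses $-N,\dots,N+1$, with $a_{ij}=d_i=1$ and $\phi_{ij}=\phi\in(0,\pi/4]$. Write $y_k=\theta_k-\theta_{k+1}$. At interior buses,

$$v_k=p_k+\sin(\phi-y_k)+\sin(\phi+y_{k-1}).$$

Fix $\alpha\in(0,\pi/16]$ and define, for $|y|\le\alpha$,

$$g(y)=\phi+\arcsin\big(\sin(y+\phi)-2\sin\phi\cos\alpha\big).$$

This map is increasing and fixes $\pm\alpha$. It satisfies $g(y)>y$ between these points, because

$$\sin(g(y)-\phi)-\sin(y-\phi)=2\sin\phi\,(\cos y-\cos\alpha).$$

Also $g'(\alpha)=1/g'(-\alpha)=\cos(\phi+\alpha)/\cos(\phi-\alpha)<1$. So the orbit $\zeta_k=g^k(0)$, $k\in\mathbb Z$, increases from $-\alpha$ to $\alpha$ and approaches both ends exponentially fast.

Choose $p$ so that the state $\theta^e$ with $y_k=\zeta_{k+1}$ is an equilibrium, and start from $y_k=\zeta_k$. By the definition of $g$, the initial frequency deviation vanishes at every interior bus. At the two end buses it is exponentially small, so $W(0)\le e^{-\Omega(N)}$.

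We have $\operatorname{osc}(\theta(0)-\theta^e)=\zeta_{N+1}-\zeta_{-N}<2\alpha$. By Lemma 2 with $\kappa=1/8$ and a continuity argument, all line angles stay below $3\alpha$ in absolute value and converge to those of $\theta^e$. Thus $y_0$ moves from $0$ to $\zeta_1>0$, at speed at most $W(0)$. The limit $\zeta_1/2$ on this line is violated, but only after a time $e^{\Omega(N)}$.

### B. Sharpness of the Decay Law

For $R\le\kappa$, Theorem 3 gives $tW(t)\le38nR$. This is optimal up to the constant.

**Example 10 (A Circulating Wave).** Take a ring with $n$ divisible by $16$, with $a_{ij}=d_i=1$, $p=0$, and $\phi_{ij}=\pi/8$. The state $\theta_k=k\pi/8$ is synchronous and lies in the interior of $C_{1/2}$. Its Jacobian has $Q_{k,k-1}=1$ and $Q_{k,k+1}=2^{-1/2}$. The Fourier mode with wavenumber $\omega=2\pi/n$ has an eigenvalue with real part in $[-\omega^2,0]$ and imaginary part of size $(1-2^{-1/2})\sin\omega$.

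Perturb the state by $\delta\cos(\omega k)$ and let $\delta\to0$ with $n$ fixed. On $[0,n^2]$, linearization gives $R\le(4+o(1))\delta$ and $W(n^2)\ge c\delta/n$, for an absolute constant $c>0$. Hence $tW(t)\ge cnR/5$ at $t=n^2$ for small $\delta$.

### C. Networks with Generators

A generator bus has the additional term $m_i\ddot\theta_i$ on the left side of (1). Small angles and the absence of losses do not make such networks easy to verify. As in [8], we encode a combinatorial problem in a sum of oscillations. The generators in our construction have very small damping ratios.

**Proposition 11 (Hardness with Inertia).** If generators with arbitrary positive rational inertia and damping are allowed, then approximating $\sup_{t\ge0}|p_{e,0}(t)-p_0^*|$ to within $1/2$ is NP-hard. This holds even for lossless stars with an inverter at the hub $0$, generators at the leaves, and all line angles below $0.01$ forever.

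*Proof.* We reduce from unweighted maximum cut [15]. Let $\Gamma$ be a graph on $\{1,\dots,r\}$ with $q\ge1$ edges and maximum cut size $\chi$. Put $B=100q+1$ and

$$g(t)=q-e^{-t}\sum_{\{i,j\}\in\Gamma}\cos(B^it)\cos(B^jt).$$

The multilinear function $q-\sum_{\{i,j\}\in\Gamma}s_is_j$ has maximum $2\chi$ on $[-1,1]^r$. Taking $s_i=e^{-t/2}\cos(B^it)$ shows that $0\le g\le2\chi$.

Conversely, assign phases $0$ and $\pi$ to the two sides of a maximum cut. Successively choose $t_i\in[0,2\pi B^{-i})$ so that $B^i(t_1+\dots+t_i)$ has the phase assigned to $i$. For $t=\sum_it_i$, both $t$ and every phase error are at most $2\pi/(100q)$. Thus $g(t)\ge2\chi-0.1$.

Let $\delta=cB^{-2r}$ for a small rational constant $c>0$, and give every line the strength $a=1/(2\delta)$. For each edge $\{i,j\}$ with $i>j$, create two leaves, with $\Omega=B^i\pm B^j$. Each leaf has inertia $m=a/(\Omega^2+1)$, damping $2m$, zero injection, initial angle $-\delta$, and initial frequency $\delta$. The hub has $p_0=p_0^*=q$, $\theta_0(0)=0$, and $d_0=(q+2qa)/\delta^3$. Hence $|\dot\theta_0|\le\delta^3$. All these data have polynomial bit length.

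For a leaf $k$, the variables $y=\theta_k-\theta_0$ and $\omega=\dot\theta_k$ satisfy

$$\dot y=\omega-\dot\theta_0,\qquad\dot\omega=-2\omega-(\Omega^2+1)\sin y.$$

The unforced linearization has solution $y=-\delta e^{-t}\cos\Omega t$ and a propagator of norm $O(\Omega e^{-t})$. While $|y|\le2\delta$, the remaining terms are $O(\Omega^2\delta^3)$. For small $c$, variation of constants and continuity give

$$|y(t)+\delta e^{-t}\cos\Omega t|=O(B^{3r}\delta^3)\qquad\text{for all }t\ge0.$$

Therefore $p_0^*-p_{e,0}=q+a\sum_k\sin(\theta_k-\theta_0)=g(t)+O(c^2)$, uniformly in $t$. For small $c$, the angles stay below $0.01$ and the peak deviation is within $0.2$ of $2\chi$. An approximation to within $1/2$ determines $\chi$. ∎

## V. Conclusion

For first-order droop-controlled networks whose angle limits keep a fixed margin below the critical arc lengths, the safety of a given post-fault trajectory can be decided in polynomial time, up to an exponentially small tolerance. The reason is that the frequency spread decays like $1/t$ with a constant independent of the admittances, gains, and injections. An exponentially long transient therefore splits into polynomially many nearly linear pieces.

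We do not know whether the dependence on $1/\kappa$ in Theorem 7 can be made logarithmic, or whether the cubic term in (3) is necessary. The complexity of networks with moderately damped generators, which lie between Theorem 7 and Proposition 11, is also left open.

## Appendix: Proofs of Lemmas 5 and 6

The first proof follows the graph-norm method for nonlinear parabolic equations [16]. Its energy estimate parallels the one used for quadratic backward stochastic equations [17]. Inequality (5) keeps the constants polynomial in $n$ and $\log(2+2\tau\Lambda)$.

*Proof of Lemma 5.* Let $A=I-\tau Q$. The matrix $A^{-1}=\int_0^\infty e^{-s}e^{s\tau Q}ds$ is stochastic with positive diagonal. Hence the row $\rho=\mathbf 1^{\mathsf T}A^{-1}$ is positive and sums to $n$. On $\mathbb C^n$, define

$$\|g\|_\rho=\sum_i\rho_i|g_i|,\qquad\|z\|_A=\|Az\|_\rho.$$

Since $|z|\le A^{-1}|Az|$ entrywise, we have $\|z\|_1\le\|z\|_A$.

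*The linear part.* The map $g\mapsto(\rho_ig_i)_i$ is an isometry from $\|\cdot\|_\rho$ to rows with the $1$-norm. It turns $-A$ into right multiplication by the matrix with $(j,i)$ entry $-\rho_iA_{ij}/\rho_j$. This matrix has nonnegative off-diagonal entries and row sums $-1/\rho_j<0$. Adding an absorbing state makes it a generator on $n+1$ states. Writing $a=2+2\tau\Lambda$ and using (5), we obtain for real $r>0$

$$\|A\|_\rho\le a,\qquad\|e^{-rA}\|_\rho\le1,\qquad\|Ae^{-rA}\|_\rho\le n/r.$$

It follows that $\|A^ke^{-rA/2}\|_\rho=\|(Ae^{-rA/(2k)})^k\|_\rho\le(2nk/r)^k$. For $s=r+\mathrm ix\in S$ with $r>0$, Taylor expansion and $k^k/k!\le e^k$ give

$$\|e^{-(r/2+\mathrm ix)A}\|_\rho\le\sum_{k\ge0}(2en|x|/r)^k\le2.$$

Thus $\|Ae^{-sA}\|_\rho\le2\min\{a,2n/r\}$. Now $e^{s\tau Q}=e^se^{-sA}$, and $|ds|\le1.01\,dr$ along rays in $S$. So for continuous $g$ and $s\in S$, integration along the segment gives

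$$\Big\|\int_0^se^{(s-s')\tau Q}g(s')\,ds'\Big\|_A\le2.02\,e\,(1+2n\log a)\sup_S\|g\|_\rho\le M\sup_S\|g\|_\rho.\tag{13}$$

*The nonlinear part.* Define $\mathcal D(z)=\tau\sum_{i\ne j}\rho_iQ_{ij}|z_j-z_i|^2$. Expanding the square, and using $\tau\rho Q=\rho-\mathbf 1^{\mathsf T}$ and $\tau Qz=z-Az$, gives

$$\mathcal D(z)=2\sum_i\rho_i\operatorname{Re}\big(\bar z_i(Az)_i\big)-\sum_i(\rho_i+1)|z_i|^2\le2\|z\|_A^2.\tag{14}$$

The addition formula for the sine gives $\Psi_i(z)=\tau\sum_{j\in\mathcal N(i)}Q_{ij}\psi_{ij}(z_j-z_i)$, where

$$\psi_{ij}(x)=\tan\big(y_{ij}(\theta^0)-\phi_{ij}\big)(1-\cos x)+\sin x-x.$$

By (2), $|\psi_{ij}'(x)|\le2|x|/\kappa$ on the complex unit disc. On that disc, therefore,

$$|\psi_{ij}(x)-\psi_{ij}(\tilde x)|\le(|x|+|\tilde x|)\,|x-\tilde x|/\kappa.$$

If $\|z\|_A,\|\tilde z\|_A\le1$, all coordinate differences of $z$ and $\tilde z$ lie in the disc. Cauchy–Schwarz and (14) then give

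$$\|\Psi(z)-\Psi(\tilde z)\|_\rho\le\frac{\sqrt{\mathcal D(z)}+\sqrt{\mathcal D(\tilde z)}}{\kappa}\sqrt{\mathcal D(z-\tilde z)}\le\frac2\kappa\big(\|z\|_A+\|\tilde z\|_A\big)\|z-\tilde z\|_A.\tag{15}$$

*The contraction.* Equip the continuous functions on $S$ with the norm $\sup_S\|\cdot\|_A$, and consider the ball of radius $r_0=\kappa/(8M)\le\kappa/100$. By (13) and (15), $\Phi$ is $\frac12$-Lipschitz on this ball. By (9), $\|w\|_\rho\le\kappa/(16M^2)$, so $\Phi0$ has norm at most $r_0/2$. Hence $\Phi$ maps the ball to itself, and $z^k$ is within $2^{-k}r_0$ of its fixed point. On $[0,1]$, this fixed point is the function $z$ of Section III-B, by uniqueness of solutions. ∎

The second proof uses a geometrically graded mesh, as in $hp$ time stepping [18]. It needs two facts about degree-$q$ interpolation in Chebyshev points [19, Theorems 8.2 and 15.2]. If a function is analytic and bounded by $B$ in the Bernstein ellipse with parameter $4$, the interpolation error is at most $\frac43B\,4^{-q}\le B\,2^{-q}$. Also, errors in the nodal values are amplified by at most $1+\frac2\pi\log(q+1)\le q+1$.

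*Proof of Lemma 6.* Let $P=\lceil\log_2(1+4\tau\Lambda)\rceil$. On $\mathbb R^n$, the map $\Psi$ is $2^P$-Lipschitz in the $\infty$-norm. For complex $z$ with $\|z\|_1\le1$, we have $\|\Psi(z)\|_\infty\le\tau\Lambda$, because $|1-\cos x|+|\sin x-x|\le1$ for $|x|\le1$. By Lemma 5, the functions $g^k=w+\Psi(z^k)$ are therefore bounded by $2^P$ on $S$.

For an integer $q$ chosen below, use the breakpoints $s_l=\frac12(1-\frac1{100n})^l$, stopping once $s_l\le2^{-q}$. This gives $O(nq)$ intervals $[s_{l+1},s_l]$ and one initial interval of length at most $2^{-q}$. The Bernstein ellipse with parameter $4$ of $[s_{l+1},s_l]$ lies within $s_l/(90n)$ of the interval's midpoint, so it is contained in $S$.

We store approximate values of $z^k$ at the Chebyshev points of all the intervals $[s_{l+1},s_l]$. To pass from $k$ to $k+1$, evaluate $w+\Psi$ at the stored values and interpolate on each interval, using zero on the initial one. Then evaluate (8) at all nodes with this piecewise polynomial forcing, keeping the total rounding error below $2^{-q}$.

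Let $e_k$ be the largest nodal error. Since $e^{s\tau Q}$ is stochastic for real $s\ge0$,

$$e_0=0,\qquad e_{k+1}\le(q+1)2^Pe_k+2^{P+2-q}.$$

The second term covers the interpolation error of the exact function $g^k$, the initial interval, and rounding. It follows that

$$e_k\le k\big((q+1)2^P\big)^k2^{2-q}.$$

Stop at $k=\beta+2$ and interpolate the stored values. The distance to $z$ is at most $(q+1)e_k+2^{-q}+2^{-k}$. On the initial interval, the zero function is within $2^{P-q}$ of $z$. A choice $q=O((\beta+P)^2)$ makes both errors at most $2^{-\beta-1}$. Adding $\theta^0+\omega_0\tau s\mathbf 1$ and rounding the coefficients gives the required approximation.

It remains to bound the cost of evaluating (8). On each interval, this means solving a linear equation with polynomial forcing. Adjoining the monomials as states turns it into a homogeneous system of dimension $n+q+1$. Its matrix is block triangular, with diagonal blocks $\tau Q$ and a nilpotent matrix. The matrix and its exponentials at times in $[0,1]$ therefore have norm $2^{\mathrm{poly}}$.

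Scaling and squaring computes these exponentials with polynomially many squarings, each of which amplifies errors by at most $2^{\mathrm{poly}}$. There are polynomially many intervals, so polynomially many working bits suffice. The trigonometric values and the Chebyshev points can be computed to that precision in polynomial time. ∎
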